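# THE JOINT VALUE OF MONOTONICITY AND SMOOTHNESS IN REGRESSION

Claude

*Autonomous unpublished manuscript*

A regression function that is both monotone and smooth can be much easier to estimate than one with either property alone. We consider functions from $[0,1]^d$ to $[0,1]$, normal errors and a design density bounded away from $0$ and $\infty$. We find the minimax $L_q$ risk, $q<\infty$, up to constants, for monotonicity in any set of coordinates and coordinatewise Hölder conditions with constants at least 1. If $d\ge3$, and monotonicity in all coordinates and a common Hölder condition each give squared error of order $R$, then together they give $R^{3/2-1/d}$. For a uniform design and partial derivatives bounded by $\tau$, with $d^{-1/2}\le\tau\le\varepsilon$ and $\varepsilon$ small, monotonicity lowers the logarithm of the sample size needed for accuracy $\varepsilon$ from $\tau^2d/\varepsilon^2$ to $\tau\sqrt d/\varepsilon^2$, up to a factor of order $\log d$.

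*AMS subject classifications.* Primary 62G08; secondary 62C20, 41A63.

*Key words and phrases.* Isotonic regression, Hölder classes, minimax risk, adaptation, curse of dimensionality.

## 1. Introduction.

Suppose we observe $Y_i=m(X_i)+\xi_i$, $1\le i\le n$. The $X_i$ are i.i.d. on $I=[0,1]^d$ with a density $g$ satisfying $0<g_0\le g\le g_1<\infty$. The $\xi_i$ are i.i.d. $N(0,1)$ and independent of the $X_i$.

For $d=1$, Mukerjee (1988) proposed using monotonicity and smoothness at once, by applying a kernel smoother to the isotonic regression of Brunk (1958). His results, and those of Mammen (1991) and Durot and Lopuhaä (2014), give conditions under which such a hybrid behaves like the smoother alone. Kiefer (1982) had found that order restrictions do not improve the optimal pointwise rates for smooth functions; see Kwon and Kwon (2020) for several covariates. One might conclude that a hybrid can at best match the better of its two components. We show that this is false for integrated error.

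Each assumption has been studied thoroughly by itself. Hölder smoothness $\beta$ gives squared error $n^{-2\beta/(2\beta+d)}$ [Stone (1982)], and Kerkyacharian, Lepski and Picard (2001) treat anisotropic and spatially varying smoothness. Monotonicity gives $n^{-2/3}$ for $d=1$ [Zhang (2002)]. For $d\ge2$ the rate $n^{-1/d}$ was obtained, in some cases up to logarithms, by Chatterjee, Guntuboyina and Sen (2018), Han, Wang, Chatterjee and Samworth (2019) and Deng and Zhang (2020). The last paper also treats $L_q$ loss and is the closest to ours. We know of no corresponding theory for the two assumptions together.

Fix $J\subset\{1,\dots,d\}$, an integer $r\ge1$, exponents $0<\beta_j\le r$ and constants $1\le L_j\le\infty$, with $L_j<\infty$ for $j\notin J$. Let $\mathcal M$ be the class of Borel functions $m:I\to[0,1]$ such that

(a) $m$ is nondecreasing in $x_j$ for each $j\in J$;

(b) if $L_j<\infty$, then along every line parallel to the $j$th axis $m$ has $k_j=\lceil\beta_j\rceil-1$ derivatives, and $|\partial_j^{k_j}m(x+te_j)-\partial_j^{k_j}m(x)|\le L_j|t|^{\beta_j-k_j}$.

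Thus $L_j=\infty$ means that no smoothness is assumed in $x_j$. For $1\le q<\infty$ let
$$R_n=\inf_{\hat m}\sup_{m\in\mathcal M}E\int_I|\hat m-m|^q .$$
For $0<a\le1$ and $u\ge0$ put $b_j(a)=(a/L_j)^{1/\beta_j}$ and
$$h_j(a,u)=\begin{cases}\max\{u,b_j(a)\},&j\in J,\\ b_j(a),&j\notin J,\end{cases}\qquad V(a,u)=\prod_{j=1}^dh_j(a,u).$$
Our first main result, Theorem 3.3, is that $R_n$ has the order of
$$\Psi_n=\sup\{a^{q-1}u:\ 0<u\le a\le1,\ na^2V(a,u)\le1\}, \tag{1.1}$$
uniformly in $n$, the $\beta_j$ and the $L_j$, with no logarithmic factors. Three consequences for $q=2$ are the following.

(i) The two gains multiply. Let $d\ge2$, let $J=\{1,\dots,d\}$, and let all coordinates have the same $\beta$ and $L$. If $R_n^M$ and $R_n^S$ are the risks under monotonicity alone and smoothness alone, then
$$R_n\asymp\min\{R_n^S,\ R_n^M\,(R_n^S)^{1/2-1/d}\}. \tag{1.2}$$

(ii) For fixed $L$, $\beta<1$ and $d\ge3$, this is $n^{-(1+\beta)/(2\beta+d)}$, which beats both separate rates by a power of $n$. For $\beta\ge1$ and fixed $L$, monotonicity does not improve the rate. However, if $d\ge3$ and $n^{(\beta-1)/(d+2)}\ll L\ll n^{\beta/d}$, then $R_n$ is again of smaller order than both risks.

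(iii) Suppose $m$ is merely monotone in $k$ coordinates and merely smooth, with fixed constants, in the others. If $k\ge2+\sum_{j\notin J}1/\beta_j$, the rate is $n^{-1/k}$, as if the smooth covariates were absent.

Our second main result, Theorem 4.2, lets the dimension grow under a uniform design. The gain then occurs for Lipschitz functions and is far larger. For example, let the partial derivatives be bounded by $d^{-1/4}$ and fix a small accuracy. Either assumption alone requires at least $\exp(c\sqrt d)$ observations, whereas $\exp(Cd^{1/4}\log d)$ suffice when both hold.

In Sections 2 and 3, $c$ and $C$ are positive constants depending only on $d,q,r,g_0,g_1$. Lebesgue measure is written $|\cdot|$.

## 2. The estimator.

At each of several accuracies $a_k$ we construct an upper and a lower estimate of $m(x)$, using monotonicity in some coordinates and smoothness in the others. A max-min formula then combines them.

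If $nV(1,1)\le1$, then $\Psi_n=1$ and we take $m_n=0$. Otherwise let $a_0\in(0,1)$ solve $na_0^2V(a_0,a_0)=1$, and let $a_k=2^ka_0$ for $0\le k\le K$, where $1/2<a_K\le1$. Define
$$u_k=\min\{u\ge0:\ na_k^2V(a_k,u)\ge1\},\qquad h_{kj}=h_j(a_k,u_k),\qquad A_k=\{j\in J:\ b_j(a_k)<u_k\}.$$
Then $h_{kj}=u_k$ for $j\in A_k$, and $h_{kj}=b_j(a_k)>0$ otherwise. The numbers $u_k\le a_0$ and the sets $A_k$ are nonincreasing in $k$. If $u_k>0$, the pair $(a_k,u_k)$ is admissible in (1.1), by continuity. Hence
$$na_k^2\prod_jh_{kj}\ge1,\qquad a_k^{q-1}u_k\le\Psi_n,\qquad a_0^q\le\Psi_n. \tag{2.1}$$

Fix $k$ and $x\in I$. Write $A=A_k$, let $B$ be its complement, and write $x=(x_A,x_B)$. Let $s_j=1$ if $x_j\le1/2$ and $s_j=-1$ otherwise. The map
$$z(t)=(x_j+s_jh_{kj}t_j/2)_{j\in B},\qquad t\in[0,1]^B,$$
parametrizes a box $W_k(x)\subset[0,1]^B$ with a corner at $x_B$.

Let $\mathcal P$ be the polynomials on $\mathbb R^B$ of degree less than $r$ in each variable. Interpolation from $\mathcal P$ at the nodes $\nu/(r+1)$, $\nu\in\{1,\dots,r\}^B$, is unique, and each Lagrange basis polynomial is nonzero at the origin. Call its sign there $\sigma_\nu$. By continuity there is $\delta=\delta(d,r)\in(0,1/(2r+2))$ with the following property. Whenever $\|t_\nu-\nu/(r+1)\|_\infty\le\delta$ for all $\nu$, there are unique weights $\lambda_\nu$ with
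$$\sum_\nu\lambda_\nu P(t_\nu)=P(0)\quad\text{for all }P\in\mathcal P, \tag{2.2}$$
and they satisfy $0<\sigma_\nu\lambda_\nu\le C$. If $B$ is empty there is one node, with weight 1.

Define the cells
$$Q_\nu^\pm=\{(y_A,z(t)):\ \|t-\nu/(r+1)\|_\infty\le\delta,\ \ 0\le\pm\sigma_\nu(y_j-x_j)\le u_k\text{ for }j\in A\}.$$
Let $N_k$ be the smallest number of design points in any of these cells. Let $S_k$ be the set of $x\in I$ with $x_j\notin[u_k,1-u_k]$ for some $j\in A$.

If $x\in S_k$ or $N_k=0$, put $T_k^-=0$ and $T_k^+=1$. Otherwise, for each $l\le N_k$, take the $l$th observation, in order of index, in every cell $Q_\nu^+$. Combine their responses with the weights (2.2) determined by their $B$-coordinates. Let $T_k^+$ be the average of these $N_k$ combinations, and define $T_k^-$ in the same way from the cells $Q_\nu^-$. Our estimator $m_n(x)$ is the truncation to $[0,1]$ of
$$\max_{0\le i\le K}\ \min_{0\le k\le K}\ \frac{4^{-i}T_i^-+4^{-k}T_k^+}{4^{-i}+4^{-k}}. \tag{2.3}$$

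**REMARK 2.1.** Formula (2.3) is modeled on Brunk's formula and on the block estimators of Fokianos, Leucht and Neumann (2020) and Deng and Zhang (2020). Upper and lower estimates under shape restrictions appear in Dümbgen (2003). Higher-order smoothing needs negative weights, and we keep the estimates one-sided by placing those weights on the opposite side of $x$.

The estimator depends on neither $g$ nor $q$. To obtain a monotone and smooth estimate, replace $m_n$ by a nearly closest element, in $L_q$, of a countable dense subset of $\mathcal M$. By the triangle inequality this changes only the constant in the risk bound.

## 3. The minimax risk and adaptation.

We use Assouad's lemma in the following form; see Tsybakov (2009), Section 2.7.

**LEMMA 3.1.** *Let $m_\omega$, $\omega\in\{0,1\}^M$, be regression functions and let $U_1,\dots,U_M\subset I$ be disjoint. Suppose that on $U_i$ the function $m_\omega$ depends only on $\omega_i$, and that its two versions are at $L_q(U_i)$ distance $\Delta_i$. Suppose also that changing one coordinate of $\omega$ changes the law of the sample by at most $1/2$ in total variation. Then every estimator satisfies $\max_\omega E\int|\hat m-m_\omega|^q\ge2^{-q-2}\sum_i\Delta_i^q$.*

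In the next lemma each term is easily seen to be bounded. The bound on the whole sum is what keeps logarithms out of the risk. It is a one-dimensional form of the weak-type inequalities of Cohen, Dahmen, Daubechies and DeVore (2003); see also Brezis, Seeger, Van Schaftingen and Yung (2024).

**LEMMA 3.2.** *Let $\phi:\mathbb R\to[0,1]$ be nondecreasing. For finite positive sequences with $u_{k+1}\le u_k$ and $a_{k+1}\ge2a_k$,*
$$\sum_k\frac{a_k}{u_k}\,\big|\{t:\phi(t+u_k)-\phi(t-u_k)\ge a_k\}\big|\le24 .$$

PROOF. Let $\ell_k$ be the power of 2 in $[2u_k,4u_k)$. Call $(k,H)$ *heavy* if $H$ is a closed dyadic interval of length $\ell_k$ over which the increment $\phi(H)$ of $\phi$ is at least $a_k/2$. Let $n_k$ be the number of heavy pairs of level $k$. Each $t$ in the $k$th set is within $u_k$ of a heavy interval of that level, so the set has measure at most $6u_kn_k$.

Order the heavy pairs as a forest, with $(k',H')$ below $(k,H)$ if $k'>k$ and $H'\subset H$. Give $(k,H)$ the weight $a_k/2$. We claim that the subtree rooted at $(k,H)$ has total weight at most $2\phi(H)-a_k/2$. For a leaf this is the definition of heavy. Otherwise the children have nonoverlapping intervals, and induction gives the bound
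$$a_k/2+2\phi(H)-a_{k+1}/2\le2\phi(H)-a_k/2.$$
The roots also have nonoverlapping intervals. Thus $\sum_kn_ka_k\le4$, which proves the lemma. □

**THEOREM 3.3.** *For all $n\ge1$, all $J$, and all $\beta_j$ and $L_j$ as in Section 1,*
$$c\,\Psi_n\le R_n\le\sup_{m\in\mathcal M}E\int_I|m_n-m|^q\le C\,\Psi_n .$$

PROOF. For the upper bound we may assume $nV(1,1)>1$. Fix $m\in\mathcal M$.

*Polynomial approximation.* Fix $k$ and $x$. For each $y_A\in[0,1]^A$, the function $f=m(y_A,\cdot)$ satisfies
$$\inf_{P\in\mathcal P}\ \sup_{W_k(x)}|f-P|\le Ca_k. \tag{3.1}$$
To see this, let $\Pi_j$ be interpolation in coordinate $j\in B$ at $r$ equally spaced points of the corresponding side of $W_k(x)$. Its operator norm for the supremum norm is at most $C$. Taylor's theorem gives $\|f-\Pi_jf\|_\infty\le CL_jh_{kj}^{\beta_j}\le Ca_k$. Telescoping the product of the $\Pi_j$ gives (3.1).

*The risk at a point.* Let $1_A=\sum_{j\in A}e_j$. For $x\notin S_k$ put
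$$D_k(x)=m(x+u_k1_A)-m(x-u_k1_A)\ge0,\qquad G_k(x)=\sup_{z\in W_k(x)}D_k(x_A,z).$$
Put $G_k=1$ on $S_k$. For $x\notin S_k$ and points $y_\nu\in Q_\nu^\pm$, (2.2) and (3.1) give
$$\Big|\sum_\nu\lambda_\nu m(y_\nu)-m(x)-\sum_\nu\lambda_\nu\{m(y_\nu)-m(x_A,y_{\nu,B})\}\Big|\le Ca_k .$$
By monotonicity and the choice of the cells, every term of the second sum is nonnegative for the cells $Q_\nu^+$ and nonpositive for the cells $Q_\nu^-$. Its absolute value is at most $CG_k(x)$.

Given a design with $N_k\ge1$, the noise in $T_k^\pm$ is centered normal with variance at most $C/N_k$. By (2.1), each cell count is binomial with mean at least $ca_k^{-2}$. Chernoff's bound therefore gives $N_k\ge ca_k^{-2}$, with a smaller $c$, outside an event of probability at most $C\exp(-ca_k^{-2})\le Ca_k^q$.

Let $\epsilon_k$ be the sum of $Ca_k$, the absolute values of the two noise terms and the indicator of $\{N_k=0\}$. Put $\epsilon_k=0$ if $x\in S_k$. For every $x\in I$ we then have
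$$-\epsilon_k\le\pm\{T_k^\pm-m(x)\}\le\epsilon_k+CG_k(x),\qquad(E\epsilon_k^q)^{1/q}\le Ca_k.$$
Bound (2.3) from above by fixing the inner index, and from below by fixing the outer index. This gives, for every $k$,
$$|m_n(x)-m(x)|\le\epsilon_k+CG_k(x)+\sum_i\epsilon_i\min(1,4^{k-i}).$$
Since $\sum_ia_i\min(1,4^{k-i})\le3a_k$, Minkowski's inequality yields
$$E|m_n(x)-m(x)|^q\le C\min_k\{a_k+G_k(x)\}^q. \tag{3.2}$$

*Integration.* Let $F_k=\{x\notin S_k:D_k(x)\ge a_k\}$. Suppose $x\notin S_k$ and $G_k(x)>C'a_k$, where $C'$ is a large constant. By (3.1), $D_k(x_A,\cdot)$ is within $Ca_k$ of some $P\in\mathcal P$ on $W_k(x)$. By equivalence of norms on $\mathcal P$, $|P|$ is at least half its maximum on a fraction at least $c$ of this box. If $C'$ is large enough, then $D_k(x_A,\cdot)\ge a_k$ on that fraction.

Let $E_k$ consist of $S_k$ and those $x\notin S_k$ for which $(x_A,z)\in F_k$ for at least this fraction of the $z\in W_k(x)$. Then $G_k\le C'a_k$ outside $E_k$, and Fubini's theorem gives
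$$|E_k|\le2du_k+C|F_k|.$$
Apply (3.2) at the first $k$ with $x\notin E_k$. If there is none, use $|m_n-m|\le1<2a_K$. In either case
$$E|m_n(x)-m(x)|^q\le Ca_0^q+C\sum_ka_k^q1_{E_k}(x).$$
Integrate and use (2.1). Since $F_k$ is empty when $A_k$ is empty,
$$E\int_I|m_n-m|^q\le C\Psi_n\Big\{1+\sum_ka_k+\sum_{k:A_k\ne\varnothing}\frac{a_k}{u_k}|F_k|\Big\}.$$
The first sum is at most 2. In the second, $A_k$ takes at most $d$ values. For each value $A$, apply Lemma 3.2 to $t\mapsto m(y+t1_A)$, extended by 0 before the line enters $I$ and by 1 after it leaves. Integrating over these parallel lines bounds the second sum by $C$. This proves the upper bound.

*The lower bound.* Let $(a,u)$ be admissible in (1.1). Put $h_j=h_j(a,u)$, $l_j=\lfloor1/h_j\rfloor$ and $p=\lceil a/u\rceil$. Divide the $j$th side of $I$ into $l_j$ equal parts, and index the resulting cells by $\mathbf i\in\prod_j\{0,\dots,l_j-1\}$. Each cell has volume at most $2^dV(a,u)$. For some residue $\ell_0$, at least a fraction $1/p$ of the cells satisfy $\sum_{j\in J}i_j\equiv\ell_0\pmod p$. Call these cells selected.

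Fix a smooth nondecreasing $\theta$ that vanishes on $(-\infty,-1]$, is constant on $[d+1,\infty)$ and has $\theta'\ge1$ on $[0,d]$. Let
$$H(s)=\sum_\ell\theta(s-\ell),$$
where $\ell$ runs over the integers in $[0,\sum_{j\in J}l_j]$ congruent to $\ell_0$ modulo $p$. There are at most $1+d/(up)\le1+d/a$ terms. Hence $0\le H\le C/a$, the derivatives of $H$ of orders $1,\dots,r$ are bounded by $C$, and
$$|H(s)-H(s')|\le C(1+|s-s'|/p). \tag{3.3}$$
Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)^d$ with $|\partial_j\varphi|\le1$ for all $j$. For a small constant $\gamma>0$ define
$$m_\omega(x)=\gamma a\Big\{H\Big(\sum_{j\in J}l_jx_j\Big)+\sum_{\mathbf i\text{ selected}}\omega_{\mathbf i}\,\varphi(l_1x_1-i_1,\dots,l_dx_d-i_d)\Big\}.$$

We check that $m_\omega\in\mathcal M$. Its values lie in $[0,1]$ if $\gamma$ is small. On a selected cell $H'\ge1$, so (a) holds. For (b), note that $a\le L_jh_j^{\beta_j}$ and $|\partial_j^km_\omega|\le C\gamma ah_j^{-k}$ for $1\le k\le r$. These bounds give (b) with constant $C\gamma L_j$ when $|t|\le h_j$, and also when $|t|>h_j$ and $\beta_j>1$. In the remaining case, $|t|>h_j$ and $\beta_j\le1$. Then (3.3) and the inequality $al_j/p\le1$ for $j\in J$ give
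$$|m_\omega(x+te_j)-m_\omega(x)|\le C\gamma(a+|t|)\le2C\gamma L_j|t|^{\beta_j}.$$
Thus $m_\omega\in\mathcal M$ for small $\gamma$.

Changing one coordinate of $\omega$ gives Kullback–Leibler divergence at most $C\gamma^2na^2V(a,u)\le C\gamma^2$. By Pinsker's inequality, Lemma 3.1 applies to the selected cells when $\gamma$ is small. It gives $R_n\ge ca^q/p\ge ca^{q-1}u/2$. Taking the supremum over $(a,u)$ completes the proof. □

**COROLLARY 3.4.** (a) *Fix the $\beta_j$ and $L_j$. Put $\alpha_j=1/\beta_j$ if $L_j<\infty$ and $\alpha_j=\infty$ otherwise. Then $R_n\asymp n^{-\rho}$, with constants now depending also on the $\beta_j$ and $L_j$, where*
$$\rho=\inf_{t\ge1}\ \frac{q-1+t}{2+\sum_{j\notin J}\alpha_j+\sum_{j\in J}\min(t,\alpha_j)}. \tag{3.4}$$

(b) *Under the conditions of* (i) *in Section 1,* (1.2) *holds uniformly in $n$ and $L\ge1$.*

PROOF. (a) Replacing the finite $L_j$ by 1 changes $V$ by a bounded factor, which can be absorbed into $n$. In (1.1) we may restrict attention to $a<1$, since admissibility is preserved when $a$ and $u$ are scaled down together. Substituting $u=a^t$ gives (3.4).

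(b) Let $a_*$ be the largest $a\le1$ with $na^2(a/L)^{d/\beta}\le1$. The constraints in (1.1) become $a\le a_*$ and $u\le\min\{a,(na^2)^{-1/d}\}$. Since $d\ge2$,
$$\Psi_n=\min\{a_*^2,\ n^{-1/d}a_*^{1-2/d}\}.$$
The cases $J=\varnothing$ and $L=\infty$ of Theorem 3.3 give $R_n^S\asymp a_*^2$ and $R_n^M\asymp n^{-1/d}$. □

Statements (ii) and (iii) of Section 1 follow by substitution. More generally, let all coordinates be monotone, with a common $\beta<1$ and a fixed $L<\infty$. Then
$$\rho=\min\Big\{\frac q{2+d},\ \frac{1+(q-1)\beta}{2\beta+d}\Big\}.$$
The separate exponents are $q\beta/(2\beta+d)$ and $\min\{q/(2+d),1/d\}$. Thus $\rho$ exceeds both if and only if $q>1+2/d$.

For squared error, one need not know which assumptions hold.

**THEOREM 3.5.** *Let $q=2$ and $n\ge2$. There is an estimator, depending only on $r$ and the data, whose maximum risk over every class $\mathcal M$ of Section 1 is at most $C\Psi_n$.*

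PROOF. Besides $r$, the estimator (2.3) depends only on $K$, the $h_{kj}$ and the $A_k$. Round each $h_{kj}$, and each positive $u_k$, down to a power of 2. This weakens the first inequality of (2.1) by at most a factor $2^d$, and the proof of the upper bound is otherwise unchanged.

We have $K\le\log_2n$ and $1/n\le h_{kj}\le1$ before rounding. The sets $A_k$ decrease, and each sequence $k\mapsto h_{kj}$ is first nonincreasing and then nondecreasing. There are at most $4^l$ nondecreasing sequences of a given length at most $l$ with values in $\{1,\dots,l\}$. So there are at most $n^C$ rounded estimators in all.

Compute all of them from the first $\lceil n/2\rceil$ observations. Choose the one, $\hat f$, with least squared prediction error on the remaining $n'=\lfloor n/2\rfloor$. Condition on the first group. For a candidate $f$, let $\Delta_f=\int(f-m)^2g$, and let $Z_f$ be the sum of $(Y_i-f(X_i))^2-\xi_i^2$ over the second group. Since $|f-m|\le1$,
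$$Ee^{-Z_f/4}=\Big(\int e^{-(f-m)^2/8}g\Big)^{n'}\le e^{-n'\Delta_f/9}.$$
Jensen's inequality gives $E\max_f(n'\Delta_f/9-Z_f/4)\le C\log n$. Also $EZ_{\hat f}\le n'\min_f\Delta_f$. Hence
$$E\Delta_{\hat f}\le\tfrac94\min_f\Delta_f+Cn^{-1}\log n .$$
Averaging over the first group bounds the risk by $C\Psi_{\lceil n/2\rceil}+Cn^{-1}\log n$.

Halving $a$ and $u$ in (1.1) shows that $\Psi_{\lceil n/2\rceil}\le4\Psi_n$. Finally, $V(a,a)\le a^{1/r}$, so $\Psi_n\ge n^{-2r/(2r+1)}\ge cn^{-1}\log n$. □

## 4. Many covariates.

In this section $g=1$ and $q=2$, and all constants are absolute. Let $\mathcal L_\tau$ be the class of functions $m:I\to[0,1]$ that are $\tau$-Lipschitz in each coordinate. Let $\mathcal L_\tau^\uparrow$ consist of its members that are nondecreasing in every coordinate. For a class $\mathcal F$, let $N(\varepsilon,\mathcal F)$ be the least $n$ for which the minimax risk is at most $\varepsilon^2$.

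For monotonicity alone and fixed small accuracy, the logarithm of the required sample size has order $\sqrt d$, up to logarithmic factors. This is due to Bshouty and Tamon (1996) and Blum, Burch and Langford (1998) for Boolean functions, and to Kunsch (2019) on the cube. Our upper bound adapts the low-degree argument of Bshouty and Tamon. Our lower bound uses a Lipschitz analogue of the random increasing sets of Talagrand (1996). It needs the following tail estimate, obtained by the method of Bahadur and Ranga Rao (1960).

**LEMMA 4.1.** *Let $Z$ be a finite sum of independent variables bounded by 1 in absolute value. Put $\psi(s)=\log Ee^{sZ}$ and $w=\psi''(1)$. For each $A>0$ there are positive $c_A,C_A,w_A$ such that, if $w\ge w_A$ and $|y-\psi'(1)|\le A\sqrt w$, then*
$$c_A\le\sqrt w\,e^{y-\psi(1)}P(Z\ge y)\le C_A .$$

PROOF. Under the law $dP'=e^{Z-\psi(1)}dP$ the summands are still independent, and $Z$ has mean $\psi'(1)$ and variance $w$. Moreover,
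$$P(Z\ge y)=e^{\psi(1)-y}E'[e^{-(Z-y)};Z\ge y].$$
By the Berry–Esseen theorem, the distribution function of $Z$ under $P'$ is uniformly within $C/\sqrt w$ of the normal one with the same mean and variance. So every unit interval has probability at most $C/\sqrt w$. Also, $[y,y+b]$ has probability at least $1/\sqrt w$ if first $b=b(A)$ and then $w_A$ are large enough. These two facts give the two bounds. □

**THEOREM 4.2.** *There are $c,C,\varepsilon_0>0$ such that, whenever $d^{-1/2}\le\tau\le\varepsilon\le\varepsilon_0$,*
$$c\,\frac{\tau\sqrt d}{\varepsilon^2}\le\log N(\varepsilon,\mathcal L_\tau^\uparrow)\le C\,\frac{\tau\sqrt d}{\varepsilon^2}\log d, \tag{4.1}$$
$$c\,\frac{\tau^2d}{\varepsilon^2}\le\log N(\varepsilon,\mathcal L_\tau)\le C\,\frac{\tau^2d}{\varepsilon^2}\log d. \tag{4.2}$$
*For the class of all nondecreasing functions from $I$ to $[0,1]$, $\log N\ge c\sqrt d/\varepsilon$.*

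PROOF. The last assertion follows from (4.1) with $\tau=\varepsilon$.

*Upper bounds.* Let $P_\alpha$ be the orthonormal product Legendre polynomials on $I$, and let $m_\alpha$ be the coefficients of $m$. Put
$$\mathcal E(f,f')=\sum_j\int x_j(1-x_j)\,\partial_jf\,\partial_jf'.$$
Legendre's equation gives $\mathcal E(m,P_\alpha)=m_\alpha\sum_j\alpha_j(\alpha_j+1)$ for Lipschitz $m$. Bessel's inequality for $\mathcal E$ then gives $\sum_\alpha2|\alpha|m_\alpha^2\le\mathcal E(m,m)$, where $|\alpha|=\sum_j\alpha_j$.

On $\mathcal L_\tau$ we have $\mathcal E(m,m)\le\tau^2d$. On $\mathcal L_\tau^\uparrow$ we have $(\partial_jm)^2\le\tau\partial_jm$, so integration by parts gives
$$\mathcal E(m,m)\le\tau\sum_j\int x_j(1-x_j)\partial_jm=\tau\int m(x)\sum_j(2x_j-1)\,dx\le\tau\sqrt d .$$

Let $\Gamma$ be the applicable bound, $\tau^2d$ or $\tau\sqrt d$, and let $D=\lceil\Gamma/\varepsilon^2\rceil$. Estimate $m_\alpha$ by $n^{-1}\sum_iY_iP_\alpha(X_i)$ if $|\alpha|\le D$, and by 0 otherwise. Each of the at most $(d+1)^D$ estimated coefficients is unbiased and has variance at most $2/n$. The risk is therefore at most $\varepsilon^2/2+2(d+1)^D/n$. Since $\Gamma\ge1$, both upper bounds follow.

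*Lower bounds: a random additive function.* Put $\kappa=C_0\varepsilon$ and $\eta=\tau/\kappa\le1$, where $C_0\ge1$ is chosen at the end. We assume that $\kappa$ is below a small absolute constant. None of the constants below depends on $C_0$ until it is chosen.

Let $Z(x)=\sum_j\zeta_j(x_j)$, where the $\zeta_j$ are i.i.d. random functions defined as follows.

- For (4.1), $\zeta_j(y)=\eta B_j(y-\frac12)$, where $B_j$ is Bernoulli with mean $p=1/(40\tau\sqrt d)$.
- For (4.2), $\zeta_j(y)=(\eta/2\pi)\sin\{2\pi(y+\Theta_j)\}$, where $\Theta_j$ is uniform on $[0,1]$. Here we put $p=1$.

Let $v=p\eta^2d$. This equals $\tau\sqrt d/(40\kappa^2)$ in the first case and $\tau^2d/\kappa^2$ in the second. In both cases $v\ge1/(40\kappa^2)$ is large, and it suffices to prove $\log N\ge cv$.

Let $\psi_x(s)=\log Ee^{sZ(x)}$ and define
$$\Lambda(x)=\psi_x(1),\qquad w(x)=\psi_x''(1),\qquad\chi(x)=\psi_x'(1)-\psi_x(1)=\int_0^1s\psi_x''(s)\,ds .$$
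The variance of $\zeta_j(y)$ is at most $p\eta^2$, and its integral over $y$ is at least $cp\eta^2$. Exponential tilting by $s\in[0,1]$ changes this variance by a factor between $e^{-2}$ and $e^2$. So, for $X$ uniform on $I$, each of $w(X)$ and $\chi(X)$ is a sum of $d$ independent terms in $[0,Cp\eta^2]$. Each has mean between $cv$ and $Cv$ and variance at most $Cv$.

In the second case $\Lambda$ is constant. In the first, $\Lambda(X)$ is a sum of independent terms bounded by $2p\eta$, so its variance is at most $4dp^2\eta^2=1/(400\kappa^2)$. In both cases $E\Lambda(X)\ge0$ by Jensen's inequality.

Put $\bar\chi=E\chi(X)$, $z(x)=\Lambda(x)+\bar\chi$ and $t=Ez(X)$, so that $t\ge cv$. By Chebyshev's inequality there is a set $G\subset I$ with $|G|\ge1/2$ on which
$$cv\le w(x)\le Cv,\qquad|z(x)-\psi_x'(1)|\le C\sqrt v,\qquad\kappa|z(x)-t|\le1/8. \tag{4.3}$$
Let $\vartheta=e^{-\bar\chi}/\sqrt v$. Lemma 4.1 gives constants $c_1,C_1$ such that
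$$c_1\vartheta e^{-y}\le P\{Z(x)\ge z(x)+y\}\le C_1\vartheta e^{-y},\qquad x\in G,\ |y|\le\sqrt v. \tag{4.4}$$

*Choice of a realization.* Fix $b>0$ with $C_1e^{-b}\le c_1/2$, and let $M=\lfloor1/(2eC_1\vartheta)\rfloor$. Since $v$ is large, $b\le\sqrt v$ and $c/\vartheta\le M\le e^{Cv}$. Take independent copies $Z_1,\dots,Z_M$ of $Z$ and define the disjoint sets
$$U_i=\{x\in G:\ z(x)\le Z_i(x)<z(x)+b,\ \ Z_l(x)<z(x)-1\text{ for all }l\ne i\}.$$
By (4.4) and independence, $P(x\in U_i)\ge c_1\vartheta/4$ for $x\in G$. Hence $E\sum_i|U_i|\ge2c_2$ for some constant $c_2>0$.

Let $n_i$ be the number of summands of $Z_i$ that are not identically zero. In the second case $n_i=pd$. In the first, $Ee^{n_i}\le e^{2pd}$ and $pd\ge v$. So for a large constant $C_2$,
$$P\{\max_in_i>C_2pd\}\le Me^{-(C_2-2)v}\le c_2 .$$
Because $\sum_i|U_i|\le1$, there is a realization with $\sum_i|U_i|\ge c_2$ and $\max_in_i\le C_2pd$. Fix it.

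For $X$ uniform on $I$, $Z_i(X)$ is now a sum of $n_i$ independent centered terms, each with range of length at most $\eta$. Hoeffding's inequality gives
$$|\{x:Z_i(x)>t/2\}|\le\exp\{-t^2/(2C_2v)\}\le e^{-c_3v}. \tag{4.5}$$

*The hypotheses.* For $\omega\in\{0,1\}^M$, let $m_\omega$ be the truncation to $[0,1]$ of
$$\tfrac12+\kappa\Big\{\max_i\,(Z_i(x)+\omega_i)-t\Big\}.$$
This function is Lipschitz with constant $\kappa\eta=\tau$ in each coordinate, and in the first case it is nondecreasing.

On $U_i$ the maximum is attained at $i$ for every $\omega$. By (4.3), no truncation occurs there if $\kappa$ is small. So on $U_i$ the function $m_\omega$ depends only on $\omega_i$, and its two versions differ by $\kappa$.

Changing $\omega_i$ has no effect where $Z_i+1\le t-1/(2\kappa)$. Since $t\ge c/\kappa^2$, for small $\kappa$ this includes all points outside the set in (4.5). The two sample laws therefore differ by at most $ne^{-c_3v}$ in total variation.

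If $n\le e^{c_3v}/2$, Lemma 3.1 now gives a minimax risk of at least $c_2\kappa^2/16$. Choose $C_0>4/\sqrt{c_2}$, so that this exceeds $\varepsilon^2$, and then choose $\varepsilon_0$ so that $\kappa$ is as small as was required. Then $N>e^{c_3v}/2$, which proves both lower bounds. □

**REMARK 4.3.** Let $\tau=d^{-s}$ with $0<s<1/2$, and fix $\varepsilon\le\varepsilon_0$. As $d\to\infty$, $\log N$ equals $d^{1-2s+o(1)}$ under smoothness alone and is at least $c\sqrt d$ under monotonicity alone. Under both it equals $d^{1/2-s+o(1)}$. The saving over either assumption thus exceeds every power of $d$ throughout this range.

We have not closed the gap of $\log d$ in (4.1) and (4.2). Since the constants in Theorem 3.3 depend on $d$, the transition between the regimes of the two theorems also remains open.
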